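# Learning Disjunctions with Sublinearly Many Mistakes: The Asymptotically Exact Number of "I Don't Know"s

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often an online learner of a monotone disjunction on $n$ variables must answer "I don't know" when it may make $M$ mistakes and has unlimited computation. For deterministic learners and every $M=o(n)$, the answer is
$$(1+o(1))\big((M+1)!\,2^n\big)^{1/(M+1)}.$$
The upper bound is a known counting bound for all classes of size $2^n$. Our lower bound therefore shows that, in this range, disjunctions are asymptotically as hard as any class of their size. It also rules out $O(n/\log n)$ mistakes with $O(n)$ "I don't know"s, answering a question of Demaine and Zadimoghaddam.

For $n^{2/3}\ll M\ll n$, we also find the asymptotic optimum for randomized learners, with both costs measured in expectation against an oblivious adversary. It is smaller by a factor of $(e\ln 2+o(1))\,n/M$. For $5n/12\le M\le n$, the deterministic optimum is exactly $n-M$, so the counting bound is not always tight. Finally, a deterministic learner with polynomial memory needs $\Omega(n/\log n)$ mistakes even if it may give any finite number of "I don't know"s.

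## 1 Introduction

**Mistakes and abstentions.** In Littlestone's mistake bound model [Lit88], learning a monotone disjunction of $n$ variables costs $n$ mistakes. The KWIK model [LLW08] forbids mistakes but allows the answer "I don't know" ($\perp$), and there the cost becomes exponential. Sayedi, Zadimoghaddam and Blum [SZB10] connected the two models by asking for the fewest $\perp$ answers under a budget of $M$ mistakes. Let $D(n,M)$ be this number for deterministic algorithms, and write
$$m=M+1,\qquad k=n/m,\qquad T=(m!\,2^n)^{1/m}.$$

**Earlier bounds.** A majority rule gives $D(n,M)\le m2^k$ [SZB10]. The counting bound of Zhang and Chaudhuri [ZC16] improves this to $T$. Both use only the size of the class.

Demaine and Zadimoghaddam [DZ13] gave efficient algorithms specific to disjunctions. They also proved that $o(n/\log n)$ mistakes force superpolynomially many $\perp$ answers. Their bound is far from $T$: at $M=n/(10C\lg n)$ it gives $n^{C/2-2}$, whereas $T=n^{10C+1-o(1)}$. They asked whether $O(n/\log n)$ mistakes, $O(n)$ $\perp$ answers and linear time per query can be achieved together.

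**Our results.** Table 1 compares the bounds.

| Source | Mistakes | "I don't know"s |
|---|---|---|
| [ZC16] | $M$ | at most $T$ |
| [DZ13], linear time for fixed $\varepsilon$ | $\varepsilon n$ | at most $(1/\varepsilon)^{2^{O(1/\varepsilon)}}n$ |
| [DZ13] | $o(n/\log n)$ | at least $n^{\omega(1)}$ |
| Theorem 3.1 | $M$ | at least $(1-12\cdot2^{-k/6})\,T$ |
| Theorem 4.1, in expectation | $n^{2/3}\ll M\ll n$ | $(1+o(1))\,T/(ek\ln2)$ |
| Theorem 5.1 | $5n/12\le M\le n$ | exactly $n-M$ |

*Table 1: Bounds for monotone disjunctions. Theorem 4.1 assumes an oblivious adversary.*

Section 3 proves the main lower bound, which matches the counting bound, including its leading constant, whenever $M=o(n)$. Section 4 uses the same construction to find the randomized trade-off. Section 5 shows that the counting bound can be beaten for some linear budgets. Section 6 shows that, for deterministic algorithms, polynomial memory can replace the polynomial limit on $\perp$ answers in the lower bound of [DZ13].

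Our lower bounds allow any running time. The matching algorithms for Sections 3 and 4 take exponential time.

**Techniques.** Playing separate games on disjoint blocks of variables gives the right exponent, but loses a factor of order $\min(m,k)$. To reach $T$, the adversary must divide the consistent targets in nearly ideal proportions, wasting only $o(1)$ bits per mistake.

The obvious queries produce subcubes, whose sizes are powers of two. We obtain other sizes by rejection sampling, in the spirit of von Neumann [vN51] and Knuth and Yao [KY76]. The rejected targets are too numerous to throw away, so they supply earlier queries in the sequence. The accepted targets carry a small non-cubical factor, whose entropy we recover in full after the next mistake.

## 2 Model

As in [DZ13], all bounds refer to monotone disjunctions on a set $X$ of $n$ variables. We represent a target by its set $I\subseteq X$ of *irrelevant* variables, and a query by its set $Q\subseteq X$ of True variables. The label of $Q$ is False exactly when $Q\subseteq I$.

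The algorithm answers True, False or $\perp$, and then sees the label. An *$(M,D)$-algorithm* is deterministic and makes at most $M$ mistakes and $D$ $\perp$ answers for every target and query sequence. Thus $D(n,M)$ is the least $D$ for which one exists.

We include the short proof of the known upper bound. Let $N(M,D)=\sum_{i\le M+1}\binom{M+D+1}{i}$.

**LEMMA 2.1** (counting bound; see [ZC16]). *Every class of fewer than $N(M,D)$ targets has an $(M,D)$-algorithm. In particular, $D(n,M)\le T$.*

*Proof:* Let $M',D'$ be the remaining budgets. We keep the number of consistent targets below $N(M',D')$.

If fewer than $N(M'-1,D')$ of them give the minority label, predict the majority label. This is safe when $M'=0$, because $N(-1,D')=1$. It always applies when $D'=0$, because $N(M',0)=2N(M'-1,0)$. Otherwise answer $\perp$. Either label then leaves fewer than $N(M',D')-N(M'-1,D')=N(M',D'-1)$ targets.

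Finally, $N(M,D)\ge(D+1)^m/m!>2^n$ for $D=\lfloor T\rfloor$. $\square$

## 3 Adversary based on Rejection Sampling

**THEOREM 3.1.** *For all integers $n\ge1$ and $M\ge0$,*
$$(1-12\cdot2^{-k/6})\,T\ \le\ D(n,M)\ \le\ T.$$
*The lower bound holds even if the query sequence, which may be exponentially long, is announced in advance.*

**COROLLARY 3.1.** *For deterministic algorithms with unlimited computation:*

1. *For fixed $\varepsilon>0$ and $M=\lfloor\varepsilon n\rfloor$, the ratio of $D(n,M)$ to $\varepsilon2^{1/\varepsilon}n/e$ lies between $1-12\cdot2^{-1/(6\varepsilon)}-o(1)$ and $1+o(1)$.*
2. *With $n^c$ $\perp$ answers, for fixed $c>1$, the optimal mistake bound is*
$$\frac{n}{(c-1)\lg n+\lg\lg n+\lg(e(c-1))+o(1)}.$$
3. *A mistake bound of $O(n/\log n)$ requires $n^{1+\Omega(1)}$ $\perp$ answers. A bound of $O(n)$ on $\perp$ answers requires $\Omega(n)$ mistakes.*

*Proof:* We always have $T\ge m2^k/e=n2^k/(ek)$. By Stirling's formula, the two sides are asymptotically equal as $m\to\infty$. Substitute this in Theorem 3.1, using that $D(n,M)$ is nonincreasing in $M$. $\square$

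### 3.1 Overview.

We build a query tree in which every label sequence is consistent, up to its $m$th False or its $d$th True.

Formally, every nonempty family $V$ of targets is *$(0,d)$-hard* and *$(m,0)$-hard*. For $m,d\ge1$, the family is *$(m,d)$-hard* if some query splits it into an $(m-1,d)$-hard False side and an $(m,d-1)$-hard True side. Any family containing a hard family is equally hard.

Along the all-True path, each query must split off a piece large enough to support the rest of the game. The required sizes decrease slowly, so we produce the pieces in batches of equal size.

For example, suppose we want pieces of size $3\cdot2^j$. Choose two variables $x,y$. First use up the targets containing both, recursively, adding $x$ and $y$ to each query. What remains is a three-element family times a cube, which divides into pieces of the desired size.

### 3.2 Construction Details.

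A *cut* of $V$ is a sequence of pairs $(Q_i,C_i)$, with nonempty *pieces* $C_i\subseteq V$, such that every member of $C_i$ contains $Q_i$ and contains no $Q_j$ with $j<i$. The pieces are disjoint, but need not cover $V$. For families on disjoint sets of variables, write $A\times A'=\{a\cup a':a\in A,\ a'\in A'\}$.

Four operations follow directly from the definition.

- **Enumeration.** Any family can be cut into all its singletons. List its members by nonincreasing cardinality, and use each as its own query.
- **Product.** A cut $(Q_i,C_i)$ of $A$ gives a cut $(Q_i,C_i\times A')$ of $A\times A'$.
- **Refinement.** A piece $C_i$ can be replaced by a cut of $C_i$, with $Q_i$ added to each new query.
- **Dropping and merging.** Any piece can be dropped. Any final segment of pieces can be merged into one piece with query $\emptyset$.

**LEMMA 3.1.** *If $V$ has a cut with pieces $C_d,C_{d-1},\dots,C_0$, in that order, and each $C_x$ is $(m-1,x)$-hard, then $V$ is $(m,d)$-hard.*

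*Proof:* Use induction on $d$, the case $d=0$ being immediate. The False side of the first query contains $C_d$. The other pieces form a cut of its True side. $\square$

Fix an integer $u\ge2$, and set
$$\gamma=(1-3\cdot2^{-u})^{-1},\qquad B=2^{5u+1}.$$
A *near-cube* is a family $A\times2^Y$ with $1\le|A|\le2^u$, where $2^Y$ consists of all subsets of $Y$. When $|A|=1$, it is a *cube* of dimension $|Y|$.

**LEMMA 3.2.** *Let $V=A\times2^Y$. Let $2^{|Y|}\ge s_1\ge\dots\ge s_r\ge1$ be powers of two with sum at most $|V|$. Then $V$ has a cut into cubes of sizes $s_1,\dots,s_r$, in that order.*

*Proof:* Enumerating $A$ cuts all of $V$ into cubes of size $2^{|Y|}$. At step $i$, refine every unassigned cube into cubes of size $s_i$ by enumerating the subsets of some of its free variables. Assign the first of these as piece $i$. One exists because $s_1+\dots+s_{i-1}<|V|$. At the end, drop the unassigned cubes. $\square$

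The next lemma produces pieces of nearly any size.

**LEMMA 3.3.** *Let $w\ge2^u$ be real, and let $C$ be a cube with $|C|\ge2^{4u}w$. Then $C$ has a cut into at least $|C|/(\gamma w)$ near-cubes, each of size at least $w$.*

*Proof:* Choose an integer $j\ge0$ with $2^{u-1}<w/2^j\le2^u$, and let $a=\lceil w/2^j\rceil$. Then
$$w\le a2^j\le(1+2^{1-u})w,$$
and $C$ has dimension at least $5u+j$. Since $2^{u-1}<a\le2^u$, we can write
$$2^u-a=\sum_{\ell\in\Lambda}2^{u-\ell},\qquad\Lambda\subseteq\{2,\dots,u\}.$$

By Lemma 3.2, a $u$-dimensional cube can be cut into cubes of sizes $2^{u-\ell}$ for $\ell\in\Lambda$, followed by $a$ singletons. Merge the singletons. Taking products, we can cut all of any cube of dimension at least $u$ into

- one *rejected* subcube of codimension $\ell$ for each $\ell\in\Lambda$, followed by
- one *accepted* piece $A\times2^Y$, with $|A|=a$ and $u$ fewer free variables.

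Apply this operation to $C$, and recursively to each rejected cube whose codimension in $C$ is less than $4u$. Drop the other rejected cubes. Every accepted piece has $|Y|\ge j$, so enumeration refines all of it into near-cubes of size exactly $a2^j$.

To bound the loss, give a cube of codimension $c$ in $C$ the weight $(3/5)^c$. Because $\sum_{\ell\ge2}(3/5)^\ell=9/10$, the rejected children of a cube together weigh less than it does. The dropped cubes therefore have total weight at most 1. Each has $c\ge4u$, so it occupies a fraction
$$2^{-c}=(5/6)^c(3/5)^c\le2^{-u}(3/5)^c$$
of $C$, where we used $(5/6)^4<1/2$. Hence at most $2^{-u}|C|$ targets are dropped. The number of pieces is at least
$$\frac{(1-2^{-u})|C|}{(1+2^{1-u})w}\ge\frac{|C|}{\gamma w}.\qquad\square$$

### 3.3 Analysis.

Define $W_m(x)=\gamma^m(x+mB)^m/m!$. The factor $\gamma^m$ pays for Lemma 3.3, and the shift $mB$ pays for batching.

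**LEMMA 3.4.** *For integers $m\ge1$ and $d\ge0$, every near-cube $V$ with $|V|\ge W_m(d)$ is $(m,d)$-hard.*

*Proof:* We use induction on $m$. If $m=1$, then $|V|\ge d+1$, so enumeration and Lemma 3.1 suffice.

Let $m\ge2$, $V=A\times2^Y$ and $w=W_{m-1}$. For $x\ge0$, the function $w$ is increasing and $w(x)\ge B^{m-1}\ge2^u$.

We first plan the batches. Start with $x_1=d$. While $x_i\ge0$, let $s_i$ be the least power of two that is at least $2^{4u}w(x_i)$, and put
$$b_i=\left\lceil\frac{s_i}{\gamma w(x_i)}\right\rceil,\qquad x_{i+1}=x_i-b_i.$$
The sizes $s_i$ are nonincreasing, and $1\le b_i\le2^{4u+1}\le B$. In particular, $y+B\ge x_i$ whenever $y\ge x_{i+1}$. Therefore
$$\sum_i s_i\le\gamma\sum_i b_iw(x_i)\le\gamma\int_{-B}^{d}w(y+B)\,dy\le W_m(d)\le|V|.$$
Also $W_m(d)/w(d)\ge(d+mB)/m\ge B$, which gives
$$2^{|Y|}\ge2^{-u}|V|\ge2^{4u+1}w(d)>s_1.$$

Lemma 3.2 now gives a cut of $V$ into cubes of sizes $s_1,s_2,\dots$. Lemma 3.3 refines the $i$th cube into $b_i$ near-cubes of size at least $w(x_i)$, after dropping any surplus. Index these pieces by $x_i,x_i-1,\dots,x_{i+1}+1$, and drop those with negative index.

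The piece with index $x$ has size at least $w(x)$, so it is $(m-1,x)$-hard by induction. Lemma 3.1 completes the proof. $\square$

*Proof of Theorem 3.1:* The upper bound is Lemma 2.1. We may assume that the lower bound is positive, so $k>12$. Take $u=\lfloor k/6\rfloor$ and $d=\lfloor T/\gamma-mB\rfloor$. Since $m\le e2^{-k}T$,
$$d-M\ \ge\ T-3\cdot2^{-u}T-m(B+1)\ \ge\ (1-6\cdot2^{-k/6}-6\cdot2^{-k/6})\,T.\tag{1}$$
Thus $d\ge0$ and $W_m(d)\le2^n$. By Lemma 3.4, the family $2^X$ is $(m,d)$-hard.

The adversary follows the resulting tree, choosing False exactly when the algorithm predicts True. Every False label is a mistake. An algorithm with at most $M=m-1$ mistakes must therefore reach $d$ True labels. On each of these it errs or answers $\perp$, so it answers $\perp$ at least $d-M$ times.

To announce the queries in advance, enlarge each query in the tree by all queries labeled False on the path to it. This adds only variables known to be irrelevant at that node. List the tree in preorder, with False subtrees first.

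After a True label, every query in that node's False subtree is a superset of its query. The adversary labels all of them True and reaches the True child. After a False label, the play finishes inside the False subtree. Once the play finishes, any consistent target labels the rest of the list. $\square$

## 4 Randomized Trade-off

The preceding adversary, like that of [DZ13], chooses each label after seeing the answer. With that power it also defeats randomized algorithms.

Now suppose instead that the target and the queries are fixed beforehand. Let $D_{\rm rand}(n,M)$ be the infimum of those $D$ for which some randomized algorithm makes, on every such input, at most $M$ mistakes and at most $D$ $\perp$ answers in expectation.

**THEOREM 4.1.** *Suppose $M/n^{2/3}\to\infty$ and $M/n\to0$, and put $\kappa=(n\ln2)/M$. Then*
$$D_{\rm rand}(n,M)=(1+o(1))\,\frac{Me^{\kappa-2}}{\kappa}=(1+o(1))\,\frac{D(n,M)}{e\kappa}.$$

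The assumptions say that $\kappa\to\infty$ and $\kappa=o(\sqrt M)$. They give $T\sim Me^{\kappa-1}$, so the two expressions agree by Theorem 3.1. We begin with the lower bound.

**LEMMA 4.1.** *Under these assumptions, $D_{\rm rand}(n,M)\ge(1-o(1))Me^{\kappa-2}/\kappa$.*

*Proof:* Let $r=\lceil M(1+1/\kappa)\rceil$, so that $(n\ln2)/r=\kappa-1+o(1)$. Apply Lemma 3.4 and (1) with $r$ in place of $m$. They show that $2^X$ is $(r,d)$-hard for some $d\sim re^{\kappa-2}$.

Follow its tree using independent labels, each False with probability $p=r/(r+d)$. For large $n$ we have $p\le1/2$. Choose a target at the leaf reached. This distribution of inputs does not depend on the algorithm.

Let $\tau\le r+d$ be the number of rounds, let $F$ be the number of False labels, and put $Z=F-p\tau$. Optional stopping gives $\mathbb E Z^2=p(1-p)\mathbb E\tau\le r$. If the play ends with $r$ False labels, then $p\tau=r-Z$. If it ends with $d$ True labels, then $p\tau=r+Zp/(1-p)$. In both cases $p\tau\ge r-|Z|$, so $p\,\mathbb E\tau\ge r-\sqrt r$.

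Charge 1 for a mistake and $p$ for a $\perp$. Every answer has expected cost at least $p$. An algorithm with expected bounds $M,D$ therefore satisfies $M+pD\ge r-\sqrt r$. Since $r-M\ge M/\kappa$ and $\sqrt r=o(M/\kappa)$, the claim follows. $\square$

The matching algorithm uses the same charges, with $p$ varying over time. Let $h$ be binary entropy in nats. Put $y(p)=h(p)/p$ for $0<p\le1/2$, and $y(p)=\ln2$ for $p>1/2$.

Consider one round and one consistent label. Let $a$ and $b$ be the probabilities of a mistake and of $\perp$. Let $\Delta$ be the decrease in the natural logarithm of the number of consistent targets.

**LEMMA 4.2.** *For every $p>0$ and every query, some randomized answer satisfies $a+pb\le\Delta/y(p)$ for each consistent label.*

*Proof:* Let $x\le1/2$ be the fraction of consistent targets giving the minority label. If $x=0$ or $p>1/2$, predicting the majority suffices. Otherwise predict the majority with probability $q$, and answer $\perp$ with probability $1-q$. We need both
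$$f(q)=q+p(1-q)+\frac{\ln x}{y(p)},\qquad g(q)=p(1-q)+\frac{\ln(1-x)}{y(p)}$$
to be nonpositive.

Gibbs' inequality gives $pf(q)+(1-p)g(q)\le p-h(p)/y(p)=0$. Since $g(1)<0$, there is a least $q\in[0,1]$ with $g(q)\le0$. If $q>0$, then $g(q)=0$ and hence $f(q)\le0$. If $q=0$, then $f(0)\le p-(\ln2)/y(p)\le0$. $\square$

*Proof of Theorem 4.1:* Only the upper bound remains. Put $s=\sqrt M$ and $K=\kappa/(1-2/s)=\kappa+o(1)$. We first find $D=(1+o(1))Me^{K-2}/K$ such that
$$(M+pD)\,y(p)\ge KM\qquad\text{for all }p>0.\tag{2}$$
Writing $y=y(p)$, we need $D/M\ge(K-y)/(py)$ whenever $y<K$. For $p>1/2$, the right side is $O(K)$. For $p\le1/2$, we have
$$1\le\ln(1/p)+1-p\le y\le\ln(1/p)+1,$$
so the right side is at most $(K-y)e^{y-1+p}/y$. There are two cases.

- If $y\le K-\sqrt K$, this is at most $Ke^{K-\sqrt K}=o(e^K/K)$.
- Otherwise $p=o(1)$ and $y\sim K$, uniformly. Since $(K-y)e^y\le e^{K-1}$, it is at most $(1+o(1))e^{K-2}/K$.

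This proves (2), and $D\ge M$ for large $n$.

Let $E_1$ and $E_2$ be the sums of $a/M$ and $b/D$ over past rounds. Put $\Phi=e^{sE_1}+e^{sE_2}$ and $\alpha=e^{sE_1}/\Phi$. The algorithm answers by Lemma 4.2 with $p=(1-\alpha)M/(\alpha D)$. These quantities depend only on past queries and labels. Since $M+pD=M/\alpha$, inequality (2) gives
$$\alpha\frac aM+(1-\alpha)\frac bD=\frac{a+pb}{M+pD}\le\frac{\Delta}{KM}.$$

Both $sa/M$ and $sb/D$ are at most $1/s$. Using $e^z\le1+z+z^2$ on $[0,1]$, we see that a round increases $\ln\Phi$ by at most $(s+1)\Delta/(KM)$. The decreases $\Delta$ sum to at most $n\ln2=\kappa M$. Hence, at all times,
$$s\max(E_1,E_2)\le\ln\Phi\le\ln2+(s+1)(1-2/s)<s.$$
Both expected costs are therefore within their budgets. $\square$

## 5 Algorithm based on Matchings

**THEOREM 5.1.** *If $5n/12\le M\le n$, then $D(n,M)=n-M$, and a polynomial-time algorithm attains this value.*

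For $M\sim\mu n$ with fixed $5/12\le\mu<1/2$, the entropy bound on binomial sums shows that $N(M,D)>2^n$ requires $D\ge n-M+\Omega(n)$. In this range, disjunctions beat the counting bound by a constant factor.

*Proof:* Query each singleton once and contradict every prediction. This gives $M+D\ge n$.

For the upper bound we store True pairs, as in [SZB10], and let the remaining budgets $M',D'$ decide when to add one. Maintain a set of $v$ undetermined variables and a matching of True pairs among them. Let $f$ of these variables be unmatched. We keep the invariants
$$\alpha:=3M'-v\ge0,\qquad\beta:=M'+D'-v\ge0,\qquad4\alpha+2\beta\ge f.$$
They hold initially, with $D'=n-M$, because $12M\ge5n$.

Delete known irrelevant variables from each query $Q$. If it becomes empty, answer False. If it contains a known relevant variable or a matched pair, answer True.

If $D'$ reaches zero, then $M'\ge v$. From then on, answer True on all other queries. Each mistake determines a variable, so the budget suffices.

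While $D'>0$, the remaining queries fall into four cases. Correct predictions cause no update.

1. **$Q$ is a singleton.** Answer $\perp$, record the variable's status, and unmatch its partner if it has one. Then $\alpha$ rises by 1, $\beta$ is unchanged, and $f$ rises by at most 1.
2. **$Q$ consists of two unmatched variables, and $\beta\ge1$.** Answer $\perp$. On True, match them, changing $(\alpha,\beta,f)$ by $(0,-1,-2)$. On False, remove them, changing it by $(2,1,-2)$.
3. **$Q$ consists of two unmatched variables, and $\beta=0$.** Here $4\alpha\ge f\ge2$, so $\alpha\ge1$. Answer True. A mistake changes $(\alpha,\beta,f)$ by $(-1,1,-2)$.
4. **Otherwise,** answer True. A mistake shows that the variables of $Q$ are irrelevant and their partners are relevant. This determines at least three variables, so $\alpha$ and $\beta$ do not fall and $f$ does not rise.

Each case preserves the invariants, and $\alpha\ge0$ implies $M'\ge0$. $\square$

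## 6 Hardness Result for Bounded Memory

An algorithm *uses $S$ bits* if it has at most $2^S$ states between queries, and each answer depends only on the state and the query.

**THEOREM 6.1.** *Suppose $k$ exceeds a sufficiently large constant. If a deterministic algorithm uses $S$ bits, makes at most $M$ mistakes, and answers $\perp$ finitely often on every infinite sequence, then $S=\Omega(m2^k/k^{3/2})$. In particular, $S=n^{O(1)}$ forces $M=\Omega(n/\log n)$.*

*Proof:* Let $s=\lceil m/k\rceil$ and $r=M+s\le m(1+1/k)$. Form $r$ disjoint blocks of $b=\lfloor n/r\rfloor\ge k-2$ variables. Each block has $L=\binom b{\lfloor b/2\rfloor}=\Omega(2^k/\sqrt k)$ *middle sets*, meaning subsets of size $\lfloor b/2\rfloor$. It suffices to prove $S\ge sL-r$, so suppose otherwise.

Let $G_i(\sigma)$ be the family of middle sets of block $i$ answered True in state $\sigma$. Choose a uniformly random family $F_i$ of middle sets independently in each block. The probability that some state has $G_i(\sigma)=F_i$ in at least $s$ blocks is at most $2^{S+r-sL}<1$. Fix families for which no state does.

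Call a block *open* if none of its queries has been labeled False. The adversary will use the label False only to cause a mistake, so at least $s$ blocks are always open. Hence, in the current state $\sigma$, some open block has $G_i(\sigma)\ne F_i$. Query a set in their symmetric difference, and label it True exactly when it belongs to $F_i$. The algorithm errs or answers $\perp$.

This can be repeated forever. The labels agree with the target whose irrelevant set is the union of the False queries, because distinct middle sets of a block do not contain one another. The algorithm therefore answers $\perp$ infinitely often, a contradiction. $\square$

## 7 Future Directions

- **Small linear budgets.** For fixed small $\varepsilon$ and $M=\varepsilon n$, our bounds leave a relative gap of $O(2^{-1/(6\varepsilon)})$. Is the binomial bound of Lemma 2.1 asymptotically exact below some positive $\varepsilon$?
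- **Short announced sequences.** When $T$ is polynomial, can an announced sequence of polynomial length force $(1-o(1))T$ $\perp$ answers?
- **Running time.** Our results do not decide whether the $\log\log n$ factor in the polynomial-time mistake bound of [DZ13] is necessary.

## A More Related Work

Zhang and Chaudhuri [ZC16] characterize the deterministic trade-off through extended mistake trees, and our query trees are a special case of theirs. They also show that thresholds attain the counting bound. A threshold query can split the consistent targets in any proportion. Lemma 3.3 supplies an approximate substitute for that freedom in the Boolean cube.

The algorithm of Section 4 combines two standard ideas. Its one-round inequality is in the style of Vovk's aggregating algorithm [Vov90], and it balances the two costs by an exponential-potential form of Blackwell approachability [Bla56].

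Abstention has also been studied with a fixed price and regret as the objective [NZ20], and for stochastic sequences with adversarial injections [GHMS23, BEG+26]. Those models charge for abstentions differently from the one studied here.
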